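\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Km}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vl}{\mathbf{l}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
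\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\cross}[2]{#1\odot #2}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Exact safe screening for Lasso\\ in strongly polynomial time\\ with totally positive dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the ideal screening test for Lasso, which requires the exact dual solution, can be evaluated with polynomially many operations whenever the Gram matrix of the dictionary is totally nonnegative. An exact minimizer is obtained as well. The bound holds in the real-number model with square roots and depends on the dimensions only. It covers Gaussian deconvolution with any width and any grids, trend filtering of any order, and the dictionaries of Mairal and Yu on which homotopy takes exponential time. The proof combines two results. First, every monotone linear complementarity problem of size $N$ with a known interior point reduces to $O(N^4)$ problems that ask when an expanding box meets the feasible set, with no change to the matrix. Second, total positivity lets us solve these problems by an exchange rule whose indices move in one direction only.
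\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in signal processing and statistics ask for an approximation of a vector $\y\in\R^m$ by a few columns, or \emph{atoms}, of a \emph{dictionary} $\A=[\va_1,\dots,\va_n]\in\R^{m\times n}$. The Lasso~\cite{tib96} selects these atoms by solving
\begin{equation}\label{eq:primal}
\min_{\x\in\R^n}\ P(\x)\triangleq\tfrac12\|\y-\A\x\|_2^2+\lambda\|\x\|_1
\end{equation}
for some $\lambda>0$. \emph{Safe screening}, introduced by El Ghaoui \emph{et al.}~\cite{ghaoui}, reduces the size of~\eqref{eq:primal} by proving that some atoms appear in no minimizer.

The ideal screening test compares $\lambda$ with the correlation between each atom and the dual solution. Practical tests replace this unknown vector by a \emph{safe region} containing it. The GAP regions of Fercoq \emph{et al.}~\cite{fercoq} shrink with the duality gap. Tran \emph{et al.}~\cite{holder} obtained the smaller \emph{H\"older dome} from half-spaces that contain the dual feasible set; see also~\cite{yamada,ryu}. All these regions approach the ideal test along a convergent solver. However, the bounds on the time needed to reach it depend on the smallest margin of an inactive atom~\cite{ndiaye}, which can be arbitrarily small in fixed dimensions.

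One may therefore ask whether the ideal test can be evaluated in \emph{strongly polynomial} time, that is, with a number of operations polynomial in $m$ and $n$ alone. General exact methods give no such guarantee. Homotopy may visit $(3^n+1)/2$ segments~\cite{mairal}. Interior-point bounds involve the bit length of the data~\cite{kmy}, and their refinements still depend on the entries of the matrix~\cite{tardos,granot,vavasis}. For linear programming, the corresponding question is Smale's ninth problem~\cite{smale}. Positive answers for quadratic problems are known for special structures, such as Hessians with nonpositive off-diagonal entries and their extensions~\cite{chandra,pang}, tridiagonal Hessians~\cite{gartner} and network flows~\cite{veghquad}.

In this paper, we give a positive answer for every dictionary whose Gram matrix has only nonnegative minors. To our knowledge, no strongly polynomial bound was available for this class. It contains the shifted Gaussian curves used as a benchmark in~\cite{holder}, however coherent they are, as well as the worst-case dictionaries of~\cite{mairal}. Our starting point is to split the half-space of the H\"older dome into one inequality per atom, which leads to safe regions shaped as boxes. We prove that, for \emph{any} dictionary, polynomially many feasibility questions about boxes determine the exact solution. We then show how total positivity answers these questions.

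Section~\ref{sec:notations} fixes the notations and Section~\ref{sec:background} gathers the necessary background. Our results are stated in Section~\ref{sec:main} and applied to several problems in Section~\ref{sec:examples}. The proofs are given in the appendix.

\section{Notations}\label{sec:notations}

Matrices and vectors are written in bold, and sets in calligraphic letters. The entries of $\z$ are $z_p$, and superscripts number the iterates of an algorithm. Inequalities between vectors hold entrywise. The vectors $\zero$ and $\one$ have all their entries equal to $0$ and $1$. We write $\poly(\cdot)$ for a polynomial with absolute coefficients and degree.

An \emph{operation} is an exact addition, subtraction, multiplication, division, comparison or square root of real numbers. The words ``strongly polynomial'' always refer to this real-number model. We make no claim on the bit length of intermediate numbers.

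\section{Background}\label{sec:background}

\subsection{Dual problem and safe screening}

The dual of~\eqref{eq:primal} maximizes $D(\vu)\triangleq\frac12\|\y\|_2^2-\frac12\|\y-\vu\|_2^2$ over $\Uc\triangleq\{\vu:\|\A\tr\vu\|_\infty\le\lambda\}$. For $\vu\in\Uc$, the quantity $\gap(\x,\vu)\triangleq P(\x)-D(\vu)$ is nonnegative and vanishes exactly at optimal couples $(\x^\star,\vu^\star)$. The dual solution $\vu^\star=\y-\A\x^\star$ is unique, and the ideal test reads
\begin{equation}\label{eq:ideal}
|\dotp{\va_j}{\vu^\star}|<\lambda\ \Longrightarrow\ x^\star_j=0 .
\end{equation}
By \emph{exact screening} we mean finding all the atoms that pass~\eqref{eq:ideal}.

Given $\x\in\R^n$ and $\vu\in\Uc$, the H\"older dome~\cite{holder} is the set of all $\vv\in\R^m$ such that
\begin{equation}\label{eq:dome}
\dotp{\y-\vv}{\vu-\vv}\le0,\qquad \dotp{\A\x}{\vv}\le\lambda\|\x\|_1 .
\end{equation}
It always contains $\vu^\star$.

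\subsection{Complementarity form}\label{sec:lcp}

A matrix $\M\in\R^{N\times N}$, not necessarily symmetric, is \emph{monotone} if $\dotp{\vxi}{\M\vxi}\ge0$ for all $\vxi$. For such a matrix and $\vq\in\R^N$, let
\begin{equation}\label{eq:Z}
\Zc\triangleq\{\z=(\vxi,\vs)\in\R^{2N}:\ \vs=\M\vxi+\vq,\ \z\ge\zero\}.
\end{equation}
Each index $p\in\{1,\dots,2N\}$ has a \emph{partner} $\bar p=p\pm N$ in the same range. We call $\{p,\bar p\}$ a \emph{pair} and $z_pz_{\bar p}$ its \emph{product}. On $\R^{2N}$ we define
\[
g(\z)\triangleq\dotp{\vxi}{\vs},\qquad \cross{\z}{\z'}\triangleq\sum_{p=1}^{2N}z_pz'_{\bar p}.
\]
Thus $g(\z)$ is the sum of the $N$ products, and
\begin{equation}\label{eq:polar}
g(\z+\z')=g(\z)+\cross{\z}{\z'}+g(\z').
\end{equation}
By monotonicity, $\sqrt g$ is a seminorm on the subspace of all vectors $(\vxi,\M\vxi)$, and $g$ is convex on $\Zc$.

The \emph{linear complementarity problem} asks for a \emph{solution}, that is, some $\z^\star\in\Zc$ with $g(\z^\star)=0$. A point of $\Zc$ is \emph{interior} if its entries are positive. It is \emph{central} if, in addition, its largest product is at most twice its smallest one.

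Lasso corresponds to $N=2n$ and
\begin{equation}\label{eq:lassolcp}
\Cm=[\A,-\A],\quad \M=\Cm\tr\Cm,\quad \vq=\lambda\one-\Cm\tr\y .
\end{equation}
Indeed, for $\z\in\Zc$, write $\vxi=(\vxi^+,\vxi^-)$, $\x=\vxi^+-\vxi^-$ and $\vu=\y-\A\x$. Then $\vs=\lambda\one-\Cm\tr\vu$, so that $\vu\in\Uc$, and
\begin{equation}\label{eq:gapg}
\gap(\x,\vu)=\lambda\|\x\|_1-\dotp{\A\x}{\vu}\le g(\z).
\end{equation}
A solution thus yields both $\x^\star$ and $\vu^\star$.

\subsection{Total positivity}\label{sec:tp}

A matrix is \emph{totally nonnegative} (TN) if all its minors are nonnegative, and \emph{totally positive} if they are all positive. We use the following classical facts~\cite{karlin,pinkus}. Here $\Sg$ denotes a diagonal matrix of suitable size with entries $(-1)^i$.
\begin{itemize}
\item[(T1)] Nonnegative diagonal and bidiagonal matrices are TN. Transposes, products and block-diagonal sums of TN matrices are TN. Repeating a row or a column next to itself preserves this property.
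\item[(T2)] If $(\alpha_i)$ and $(\beta_j)$ are strictly increasing and $\sigma>0$, the matrix with entries $e^{-(\alpha_i-\beta_j)^2/(2\sigma^2)}$ is totally positive.
\item[(T3)] If $\F$ is TN and invertible, then $\Sg\F^{-1}\Sg$ is TN.
\end{itemize}
We call a matrix \emph{signed TN} if it becomes TN after known permutations and sign changes of its rows and of its columns.

\section{Exact screening with safe boxes}\label{sec:main}

\subsection{From the H\"older dome to boxes}

Suppose that $\vu=\y-\A\x$ is dual feasible. The first inequality in~\eqref{eq:dome} implies $\dotp{\A\x}{\vv}\ge\dotp{\A\x}{\vu}$, so the slack of the second one is at most $\gap(\x,\vu)$. At $\vv=\vu^\star$ this reads
\[
\sum_{j=1}^n|x_j|\bigl(\lambda-\operatorname{sign}(x_j)\dotp{\va_j}{\vu^\star}\bigr)\le\gap(\x,\vu).
\]
The dome records that this sum is nonnegative. In fact each of its terms is nonnegative, so each is bounded by the gap. The same reasoning applies to the primal variables. In complementarity form, it is the following inequality, familiar from interior-point theory.

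\begin{lemma}\label{lem:box}
For all $\z,\z'\in\Zc$ and every index $p$,
\begin{equation}\label{eq:cross}
z'_pz_{\bar p}\le\cross{\z}{\z'}\le g(\z)+g(\z').
\end{equation}
In particular, if $\z$ is central and $g(\z')\le g(\z)$, then
\begin{equation}\label{eq:safebox}
\z'\le4N\z .
\end{equation}
\end{lemma}
A proof is given in Appendix~\ref{app:box}. Every central point $\z$ thus provides a \emph{safe box} $\zero\le\z^\star\le4N\z$.

We access $\Zc$ through the following question. Consider bounds $\zero\le\vl(\tau)$ and $\vh(\tau)$ depending on $\tau\ge0$. Each $l_p$ is nonincreasing and is the maximum of at most three polynomials of degree at most two. Each $h_p$ is nondecreasing, bounded, and is the minimum of at most three such polynomials. Assume that the box $\vl(\tau)\le\z\le\vh(\tau)$ meets $\Zc$ for some $\tau$. The associated \emph{box problem} asks for the least such $\tau$ and for a point of the corresponding intersection.

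For instance, maximizing $z_p$ over the points $\z\le\vc$ of $\Zc$ is a box problem, with $\vh=\vc$, $l_p(\tau)=\max(0,c_p-\tau)$ and all other lower bounds zero.

\subsection{Polynomially many boxes suffice}

Our first theorem holds for all monotone matrices, and hence for Lasso with any dictionary.

\begin{theorem}\label{th:reduction}
Let $\M\in\R^{N\times N}$ be monotone. Given an interior point of $\Zc$, a solution can be computed by solving $O(N^4)$ box problems on $\Zc$ and performing $\poly(N)$ further operations.
\end{theorem}

The proof is in Appendix~\ref{app:reduction}. We describe the algorithm here. It produces central points $\z^0,\z^1,\dots$ with decreasing values of $g$. An entry that has stayed roughly constant for some time is presumed positive at the solution, and its partner is pushed towards zero. This is done by the following procedure, which receives a safe bound $\vc>\zero$ and a set $\Tc$ of indices.

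\medskip\noindent\textbf{Procedure} $\textsc{Jump}(\vc,\Tc)$. Start with $\Kc=\emptyset$.
\begin{enumerate}
\item Find a minimizer $\z$, over $\{\z\in\Zc:\z\le\vc\}$, of
\begin{equation}\label{eq:phi}
\Phi(\z)\triangleq\max\Bigl\{\max_{p\in\Tc}c_pz_{\bar p},\ \max_{p\in\Kc}(\omega_pz_p)^2\Bigr\},
\end{equation}
where an empty maximum is zero.
\item If no product of $\z$ exceeds $\Phi(\z)$, stop.
\item Otherwise, take a pair $\{p,\bar p\}$ with the largest product. Add both indices to $\Kc$, set $\omega_p=\sqrt{z_{\bar p}/z_p}$ and $\omega_{\bar p}=1/\omega_p$, and go back to 1).
\end{enumerate}
Step 1) is a box problem with $\tau^2=\min\Phi$. Its constraints are $\zero\le\z\le\vc$, $z_{\bar p}\le\tau^2/c_p$ for $p\in\Tc$, and $z_p\le\tau/\omega_p$ for $p\in\Kc$.

\medskip\noindent\textbf{Main algorithm.} Compute a central point $\z^0$. Then, for $t=0,1,\dots$:
\begin{enumerate}
\item For each $r$ with $\max(0,t-2N)\le r\le t$, run $\textsc{Jump}(4N\z^t,\Tc_{r,t})$, where
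\begin{equation}\label{eq:T}
\Tc_{r,t}\triangleq\{p:\ z^r_p\le96N^3z^i_p\ \text{ for } r\le i\le t\}.
\end{equation}
\item Among $\z^t$ and all the minimizers computed during these runs, let $\hat\z$ have the least value of $g$. If $g(\hat\z)=0$, return $\hat\z$.
\item Compute a central point $\z^{t+1}$ such that
\begin{equation}\label{eq:decrease}
g(\z^{t+1})\le g(\hat\z)/(2000N^6).
\end{equation}
\end{enumerate}
The central points are obtained from box problems and Newton steps, see Appendix~\ref{app:center}. The analysis shows that each iteration either refutes one presumption or brings one more entry within a factor $6N$ of its final value.

Guessing which variables vanish and then taking a long step is the principle of the layered and trust-region methods for linear programming~\cite{vavasis,lan,adlnv}. Our centering step also borrows the entrywise maxima that define the ``max central path'' of~\cite{adlnv}. These methods follow the central path. Their iteration bounds depend on a condition number or on the shape of this path, which can have exponentially many turns~\cite{abgj}. The procedure \textsc{Jump} is free to leave the path, and Theorem~\ref{th:reduction} depends on neither quantity.

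It is essential for us that $\M$ is never modified. The usual reduction from optimization to feasibility appends the objective as a constraint, which destroys the structure of the matrix. For linear programs with two nonzero entries per row, for example, strongly polynomial tests of primal and dual feasibility~\cite{megiddo83,veghflow} were known well before an optimization algorithm~\cite{dknov}.

\subsection{Box problems under total positivity}

A \emph{box test} for a matrix $\F$ receives finite bounds $\vl,\vh$. It returns a vector $\x$ with
\begin{equation}\label{eq:boxtest}
\vl\le(\x,\F\x)\le\vh ,
\end{equation}
or states that none exists. We call the test \emph{linear} if its branchings depend on $(\vl,\vh)$ only through the signs of affine functions, whose coefficients are computed from $\F$ and from the outcomes of earlier branchings.

\begin{theorem}\label{th:sweep}
Every signed TN matrix $\F\in\R^{k\times d}$ admits a linear box test using $\poly(k,d)$ operations. The test performs at most $kd$ exchanges of interpolation points.
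\end{theorem}

The proof is in Appendix~\ref{app:sweep}. The test maintains a vector touching the upper and lower bounds alternately, as in Karlin's oscillation theorem~\cite{karlinstudden}, and updates it by exchanges of the Remez type~\cite{cheney}. The exchanges are ordered so that every contact point moves to the right only. For straight lines, this is close to O'Rourke's method for fitting data ranges~\cite{orourke}.

Megiddo's parametric search~\cite{megiddo79} turns a linear test into a solver for box problems. We recall the argument in Appendix~\ref{app:param}.

\begin{lemma}\label{lem:param}
If $\M$ admits a linear box test using at most $S\ge N$ operations, every box problem on $\Zc$ can be solved with $O(S^2)$ operations.
\end{lemma}

Theorems~\ref{th:reduction} and~\ref{th:sweep} and Lemma~\ref{lem:param} immediately give:

\begin{corollary}\label{cor:lcp}
Let $\M$ be monotone and signed TN. Given an interior point of $\Zc$, a solution can be computed with $\poly(N)$ operations.
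\end{corollary}

\subsection{Main result}

\begin{theorem}\label{th:main}
Assume that $\A\tr\A$ is TN, which holds in particular if $\A$ is TN. For every $\y\in\R^m$ and $\lambda>0$, a minimizer of~\eqref{eq:primal}, the dual solution $\vu^\star$ and the set of atoms passing~\eqref{eq:ideal} can be computed exactly with
\[
O(mn^2)+\poly(n)
\]
operations. The same bound holds for minimizing $P$ over $\x\ge\zero$, for any $\lambda\ge0$.
\end{theorem}

A proof is given in Appendix~\ref{app:main}. No assumption is made on the rank or the coherence of $\A$, on the uniqueness of the minimizer, or on the margins of the atoms.

\section{Examples}\label{sec:examples}

\paragraph{Gaussian deconvolution}
Let the atoms be Gaussian curves of a common width, centered at $\beta_1<\dots<\beta_n$ and sampled at $\alpha_1<\dots<\alpha_m$. By (T1) and (T2), $\A$ is TN, whether or not its columns are normalized. Theorem~\ref{th:main} applies uniformly in the width and in the two grids. Regular grids give the Toeplitz dictionary of~\cite{holder}. The same conclusion holds for any other totally nonnegative kernel, such as $e^{-|\alpha-\beta|}$ or $1/\cosh(\alpha-\beta)$, see~\cite{karlin}.

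\paragraph{The worst case of homotopy}
Mairal and Yu~\cite{mairal} obtain a path with $(3^n+1)/2$ segments by scaling, with positive factors, the columns of the upper triangular matrix with ones on the diagonal and twos above it. This matrix is the product of the upper bidiagonal matrix of ones and the upper triangular matrix of ones. Both factors are TN, by (T1) and (T3). Within our class, the regularization path can therefore be as long as possible, although each of its points can be computed in strongly polynomial time.

\paragraph{Trend filtering and shape constraints}
Trend filtering~\cite{kim,tib14} minimizes $\frac12\|\y-\vv\|_2^2+\lambda\|\Dm\vv\|_1$, where $\Dm$ is a divided-difference matrix of some order on an arbitrary grid. The matrix $\Dm$ has full row rank and is a product of first-difference matrices and positive diagonal matrices. By (T1), $\Sg\Dm\Sg$ is TN up to a global sign, so $\Sg\Dm\Dm\tr\Sg$ is TN. By (T3), $(\Dm\Dm\tr)^{-1}$ is TN.

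This last matrix is the Gram matrix of $\A=\Dm\tr(\Dm\Dm\tr)^{-1}$. For fixed $\x=\Dm\vv$, the best choice is $\vv=\y+\A(\x-\Dm\y)$, and the cost equals $P(\x)$ up to a constant. Theorem~\ref{th:main} thus solves trend filtering with $\poly(m)$ operations, uniformly in the order and in the grid. Its second part, with $\lambda=0$, does the same for least squares under the constraint $\Dm\vv\ge\zero$. This includes univariate convex regression.

\paragraph{Linear programs}
Consider maximizing $\dotp{\vc}{\x}$ subject to $\F\x\le\vb$ and $\x\ge\zero$, where $\F$ is signed TN. The optimality conditions take the form of Section~\ref{sec:lcp} with
\[
\M=\begin{bmatrix}\zero&\F\tr\\-\F&\zero\end{bmatrix},\qquad \vq=\begin{bmatrix}-\vc\\ \vb\end{bmatrix}.
\]
This matrix is skew-symmetric, hence monotone, and it is signed TN by (T1). By Corollary~\ref{cor:lcp}, such programs are solved in strongly polynomial time from any strictly feasible primal-dual couple.

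\section{Conclusion}

We proved that exact screening and exact minimization for Lasso take a number of operations polynomial in the dimensions when the Gram matrix is totally nonnegative. The reduction to box problems does not use total positivity, so a strongly polynomial linear box test for another class of matrices would extend the result to that class. Our contribution is a complexity bound: its degree is large, and we do not claim that the algorithm competes with first-order solvers in practice. Lowering this degree, removing the square roots and controlling bit lengths are left open.

\begin{thebibliography}{99}
\small
\bibitem{tib96} R.~Tibshirani, ``Regression shrinkage and selection via the lasso,'' \emph{J. R. Stat. Soc. B}, vol.~58, 1996.
\bibitem{ghaoui} L.~El~Ghaoui, V.~Viallon, and T.~Rabbani, ``Safe feature elimination for the LASSO and sparse supervised learning problems,'' arXiv:1009.4219, 2010.
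\bibitem{fercoq} O.~Fercoq, A.~Gramfort, and J.~Salmon, ``Mind the duality gap: safer rules for the Lasso,'' in \emph{Proc. ICML}, 2015.
\bibitem{holder} T.-L.~Tran, C.~Elvira, H.-P.~Dang, and C.~Herzet, ``Beyond GAP screening for Lasso by exploiting new dual cutting half-spaces with supplementary material,'' arXiv:2203.00987, 2022.
\bibitem{yamada} H.~Yamada and M.~Yamada, ``Dynamic Sasvi: Strong safe screening for norm-regularized least squares,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{ryu} T.-L.~Tran, C.~Elvira, H.-P.~Dang, and C.~Herzet, ``One to beat them all: `RYU' -- a unifying framework for the construction of safe balls,'' arXiv:2312.00640, 2023.
\bibitem{ndiaye} E.~Ndiaye, O.~Fercoq, and J.~Salmon, ``Screening rules and its complexity for active set identification,'' arXiv:2009.02709, 2020.
\bibitem{mairal} J.~Mairal and B.~Yu, ``Complexity analysis of the Lasso regularization path,'' in \emph{Proc. ICML}, 2012.
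\bibitem{kmy} M.~Kojima, S.~Mizuno, and A.~Yoshise, ``A polynomial-time algorithm for a class of linear complementarity problems,'' \emph{Math. Program.}, vol.~44, 1989.
\bibitem{tardos} \'E.~Tardos, ``A strongly polynomial algorithm to solve combinatorial linear programs,'' \emph{Oper. Res.}, vol.~34, 1986.
\bibitem{granot} F.~Granot and J.~Skorin-Kapov, ``Towards a strongly polynomial algorithm for strictly convex quadratic programs: An extension of Tardos' algorithm,'' \emph{Math. Program.}, vol.~46, 1990.
\bibitem{vavasis} S.~A.~Vavasis and Y.~Ye, ``A primal-dual interior point method whose running time depends only on the constraint matrix,'' \emph{Math. Program.}, vol.~74, 1996.
\bibitem{smale} S.~Smale, ``Mathematical problems for the next century,'' \emph{Math. Intelligencer}, vol.~20, 1998.
\bibitem{chandra} R.~Chandrasekaran, ``A special case of the complementary pivot problem,'' \emph{Opsearch}, vol.~7, 1970.
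\bibitem{pang} J.-S.~Pang and R.~Chandrasekaran, ``Linear complementarity problems solvable by a polynomially bounded pivoting algorithm,'' \emph{Math. Program. Study}, vol.~25, 1985.
\bibitem{gartner} B.~G\"artner and M.~Sprecher, ``A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem,'' \emph{Oper. Res. Lett.}, vol.~40, 2012.
\bibitem{veghquad} L.~A.~V\'egh, ``A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives,'' \emph{SIAM J. Comput.}, vol.~45, 2016.
\bibitem{karlin} S.~Karlin, \emph{Total Positivity}. Stanford Univ. Press, 1968.
\bibitem{pinkus} A.~Pinkus, \emph{Totally Positive Matrices}. Cambridge Univ. Press, 2010.
\bibitem{lan} G.~Lan, R.~D.~C.~Monteiro, and T.~Tsuchiya, ``A polynomial predictor-corrector trust-region algorithm for linear programming,'' \emph{SIAM J. Optim.}, vol.~19, 2009.
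\bibitem{adlnv} X.~Allamigeon, D.~Dadush, G.~Loho, B.~Natura, and L.~A.~V\'egh, ``Interior point methods are not worse than simplex,'' in \emph{Proc. FOCS}, 2022.
\bibitem{abgj} X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig, ``Log-barrier interior point methods are not strongly polynomial,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~2, 2018.
\bibitem{megiddo83} N.~Megiddo, ``Towards a genuinely polynomial algorithm for linear programming,'' \emph{SIAM J. Comput.}, vol.~12, 1983.
\bibitem{veghflow} L.~A.~V\'egh, ``A strongly polynomial algorithm for generalized flow maximization,'' \emph{Math. Oper. Res.}, vol.~42, 2017.
\bibitem{dknov} D.~Dadush, Z.~K.~Koh, B.~Natura, N.~Olver, and L.~A.~V\'egh, ``A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column,'' in \emph{Proc. STOC}, 2024.
\bibitem{karlinstudden} S.~Karlin and W.~J.~Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.
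\bibitem{cheney} E.~W.~Cheney, \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
\bibitem{orourke} J.~O'Rourke, ``An on-line algorithm for fitting straight lines between data ranges,'' \emph{Commun. ACM}, vol.~24, 1981.
\bibitem{megiddo79} N.~Megiddo, ``Combinatorial optimization with rational objective functions,'' \emph{Math. Oper. Res.}, vol.~4, 1979.
\bibitem{mizuno} S.~Mizuno, ``A new polynomial time method for a linear complementarity problem,'' \emph{Math. Program.}, vol.~56, 1992.
\bibitem{whitney} A.~M.~Whitney, ``A reduction theorem for totally positive matrices,'' \emph{J. Anal. Math.}, vol.~2, 1952.
\end{thebibliography}

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:box}}\label{app:box}

By monotonicity and~\eqref{eq:polar},
\[
0\le g(\z-\z')=g(\z)+g(\z')-\cross{\z}{\z'} .
\]
All the terms of $\cross{\z}{\z'}$ are nonnegative, which gives~\eqref{eq:cross}. If $\z$ is central, then $z_pz_{\bar p}\ge g(\z)/(2N)$. If moreover $g(\z')\le g(\z)$, we get $z'_p\le2g(\z)/z_{\bar p}\le4Nz_p$.\hfill$\square$

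\subsection{Computing central points}\label{app:center}

The first lemma is the standard target-following method~\cite{kmy,mizuno}. We include its proof for completeness.

\begin{lemma}\label{lem:newton}
Let $\z$ be an interior point with products in $[a,b]$, $a>0$, and let $0<\mu\le b$. A central point with products in $[\frac78\mu,\frac98\mu]$ can be computed by solving $O(\sqrt N(1+\log\frac ba+\log\frac b\mu))$ linear systems of size $N$.
\end{lemma}

\begin{proof}
Let $\bm\pi\in\R^N$ be the vector of products of the current point. We maintain a target $\vw>\zero$, with smallest entry $\underline w$, such that $\|\bm\pi-\vw\|_2\le\underline w/8$. Initially $\vw=\bm\pi$.

Let $\vw'$ satisfy $\|\vw'-\vw\|_2\le\underline w/8$, and solve
\[
\Delta\vs=\M\Delta\vxi,\qquad s_k\Delta\xi_k+\xi_k\Delta s_k=w'_k-\pi_k\quad\forall k .
\]
This system is nonsingular because $\operatorname{diag}(s_k/\xi_k)+\M$ has a positive definite symmetric part. Square the $k$th equation, divide by $\pi_k$ and sum over $k$. We have $\dotp{\Delta\vxi}{\Delta\vs}\ge0$, $\|\vw'-\bm\pi\|_2\le\underline w/4$ and $\pi_k\ge7\underline w/8$, so
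\[
\sum_k\pi_k\Bigl(\frac{\Delta\xi_k^2}{\xi_k^2}+\frac{\Delta s_k^2}{s_k^2}\Bigr)\le\frac{\underline w}{14}.
\]
Hence $|\Delta\xi_k|<\xi_k$ and $|\Delta s_k|<s_k$, and the updated point is interior. Its products are $w'_k+\Delta\xi_k\Delta s_k$. Since $\sum_k|\Delta\xi_k\Delta s_k|\le\underline w/28\le\underline w'/8$, the invariant holds for the target $\vw'$.

Let $\delta=1/(8\sqrt N)$. We first replace each $w_k$ by $\max\{w_k,\min\{(1+\delta)\underline w,b\}\}$ repeatedly, until $\vw=b\one$. We then multiply $\vw$ by $1-\delta$ repeatedly, shortening the last step so as to end at $\mu\one$. All these moves are admissible, and their number is as stated.
\end{proof}

In particular, if $\Zc$ has an interior point, it has central points with $g\to0$. They are bounded by~\eqref{eq:safebox}, so a solution exists.

The next lemma recenters an arbitrary point of $\Zc$, possibly on the boundary, at a cost independent of its entries.

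\begin{lemma}\label{lem:center}
Let $\z^\circ$ be interior and let $\z\in\Zc$ satisfy $0<g(\z)\le g(\z^\circ)$. A central point with $g\le g(\z)/(2000N^6)$ can be computed with at most $2N(N+1)$ box problems and $\poly(N)$ further operations.
\end{lemma}

\begin{proof}
Let $\gamma=g(\z)$ and $\Ec=\{\z'\in\Zc:g(\z')\le\gamma\}$. We maintain a finite upper bound $\vc$ on the points of $\Ec$. By~\eqref{eq:cross}, we may start from
\[
c_p=\min\{2g(\z^\circ)/z^\circ_{\bar p},\ 2\gamma/z_{\bar p}\},
\]
where division by zero gives $+\infty$. The entries of $\vc$ will only decrease. Hence every $\z'\le\vc$ satisfies $\cross{\z}{\z'}\le4N\gamma$.

In one \emph{round}, we maximize each of the $2N$ entries over $\{\z'\in\Zc:\z'\le\vc\}$. Suppose that one of the maximizers $\z'$ has $g(\z')>16N^2\gamma$. Let $\theta=\sqrt{\gamma/g(\z')}<1/(4N)$ and $\z''=(1-\theta)\z+\theta\z'$. By~\eqref{eq:polar},
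\[
g(\z'')\le\gamma+4N\gamma\theta+\theta^2g(\z')\le3\gamma .
\]
By~\eqref{eq:cross}, we may replace each $c_p$ by $\min\{c_p,4\gamma/z''_{\bar p}\}$. We do so and start a new round.

Let $\{p,\bar p\}$ be a pair with the largest product at $\z'$. Before the update, $c_pc_{\bar p}\ge z'_pz'_{\bar p}\ge g(\z')/N>16N\gamma$. Since $z''_pz''_{\bar p}\ge\theta^2g(\z')/N=\gamma/N$, we have $c_pc_{\bar p}\le16N\gamma$ after the update. This happens at most once for each pair. After at most $N+1$ rounds, all $2N$ maximizers therefore satisfy $g\le16N^2\gamma$.

Let $\tilde\z$ be their average. By convexity, $g(\tilde\z)\le16N^2\gamma$. Lemma~\ref{lem:newton}, applied to $\z^\circ$ with $\mu=8\gamma/(9N)$, shows that $\Ec$ contains a point $\z^\dagger$ whose products are all at least $\gamma/(2N)$. We use only the existence of this point. By maximality, $\tilde\z\ge\z^\dagger/(2N)$. The products of $\tilde\z$ thus lie in $[\gamma/(8N^3),16N^2\gamma]$. We conclude by applying Lemma~\ref{lem:newton} to $\tilde\z$ with $\mu=\gamma/(4000N^7)$, which requires $O(\sqrt N\log(2N))$ linear systems.
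\end{proof}

\subsection{Proof of Theorem~\ref{th:reduction}}\label{app:reduction}

We obtain $\z^0$ from Lemma~\ref{lem:center}, with $\z=\z^\circ$ equal to the given interior point. Step 3) of the main algorithm uses the same lemma with $\z^\circ=\z^t$ and $\z=\hat\z$. Fix a solution $\z^\star$. The values $g(\z^t)$ decrease, so~\eqref{eq:safebox} gives
\begin{equation}\label{eq:mono}
\z^\star\le4N\z^t,\qquad \z^t\le4N\z^r\quad(r\le t).
\end{equation}

Consider a run of \textsc{Jump} and a point $\zero\le\z\le\vc$. A pair that meets $\Tc$ has product at most $\Phi(\z)$. So does a pair in $\Kc$, because $\omega_p\omega_{\bar p}=1$. The pair added in step 3) of \textsc{Jump} is therefore new and disjoint from $\Tc$. Its product is positive, so its weights are well defined. A run thus solves at most $N+1$ box problems. The successive optimal values are nondecreasing, since $\Phi$ only gains terms.

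The next lemma shows that every run makes combinatorial progress.

\begin{lemma}\label{lem:progress}
Suppose that iteration $t$ does not return, and let $r$ be one of the values tried in its first step. Then at least one of the following holds:
\begin{itemize}
\item[(i)] $\Tc_{r,t+1}$ is a proper subset of $\Tc_{r,t}$;
\item[(ii)] some $i\notin\Tc_{r,t}$ satisfies $z^{t+1}_i\le6Nz^\star_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Tc=\Tc_{r,t}$ and $\vc=4N\z^t$. Let $\z$, $\Kc$ and $\Phi$ be as at the end of the run, and set $\nu=\Phi(\z)$. The stopping rule gives $0<g(\hat\z)\le g(\z)\le N\nu$. By~\eqref{eq:mono} we have $\z^\star\le\vc$, hence $\Phi(\z^\star)\ge\nu>0$. We distinguish two cases, according to the term of~\eqref{eq:phi} that attains $\Phi(\z^\star)$.

\emph{Case 1: $c_pz^\star_{\bar p}\ge\nu$ for some $p\in\Tc$.} By~\eqref{eq:cross} and~\eqref{eq:decrease},
\[
z^{t+1}_pz^\star_{\bar p}\le g(\z^{t+1})\le\frac{\nu}{2000N^5}.
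\]
Since $c_p\le16N^2z^r_p$ by~\eqref{eq:mono}, we obtain
\[
z^{t+1}_p\le\frac{c_p}{2000N^5}\le\frac{z^r_p}{125N^3}.
\]
Thus $p\notin\Tc_{r,t+1}$. As $\Tc_{r,t+1}\subseteq\Tc$ by definition, (i) holds.

\emph{Case 2: $\omega_pz^\star_p\ge\sqrt\nu$ for some $p\in\Kc$.} Recall that $p\notin\Tc$. Let $\z'$ be the minimizer at which $\{p,\bar p\}$ was added to $\Kc$, and let $a=(z'_pz'_{\bar p})^{1/2}$. This pair had the largest product, and $z'_{\bar p}=a\omega_p$. Therefore
\begin{equation}\label{eq:zprime}
g(\z')\le Na^2,\qquad z^\star_pz'_{\bar p}\ge a\sqrt\nu .
\end{equation}

Suppose first that $a\le\sqrt\nu$. The point $\z'$ competes in the choice of $\hat\z$, so $g(\z^{t+1})\le g(\z')$. By~\eqref{eq:cross} and~\eqref{eq:zprime},
\[
z^{t+1}_pz'_{\bar p}\le2Na^2\le2Nz^\star_pz'_{\bar p},
\]
and (ii) holds with $i=p$.

Suppose now that $a>\sqrt\nu$. Let $\theta=\sqrt\nu/a$ and
\[
\z''=(1-\theta)\z+\theta\z'\in\Zc,\qquad \Lambda=\max_{i\notin\Tc}z^\star_iz''_{\bar\imath}.
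\]
Taking $i=p$ and using~\eqref{eq:zprime} gives $\Lambda\ge\theta a\sqrt\nu=\nu$.

We claim that $g(\z'')\le5N\Lambda$. For every $\tilde\z\in\Zc$, identity~\eqref{eq:polar} gives
\begin{equation}\label{eq:split}
g(\tilde\z)=\cross{\z^\star}{\tilde\z}+g(\tilde\z-\z^\star),
\end{equation}
where both terms are nonnegative. We bound these two terms at $\tilde\z=\z''$.

The optimal values in the run are nondecreasing, so $c_iz_{\bar\imath}\le\nu$ and $c_iz'_{\bar\imath}\le\nu$ for all $i\in\Tc$. Hence $z^\star_iz''_{\bar\imath}\le c_iz''_{\bar\imath}\le\nu\le\Lambda$ for $i\in\Tc$. The vector $\z^\star$ has at most $N$ nonzero entries, and thus $\cross{\z^\star}{\z''}\le N\Lambda$.

For the second term, we use the triangle inequality for the seminorm $\sqrt g$, together with~\eqref{eq:split} at $\z$ and at $\z'$:
\[
\sqrt{g(\z''-\z^\star)}\le\sqrt{g(\z)}+\theta\sqrt{g(\z')}\le2\sqrt{N\nu}.
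\]
Hence $g(\z''-\z^\star)\le4N\Lambda$, which proves the claim.

Finally, let $i\notin\Tc$ attain $\Lambda$; in particular $z''_{\bar\imath}>0$. Since $g(\z^{t+1})\le N\nu\le N\Lambda$, inequality~\eqref{eq:cross} yields
\[
z^{t+1}_iz''_{\bar\imath}\le6N\Lambda=6Nz^\star_iz''_{\bar\imath}.
\]
This is (ii).
\end{proof}

We now count the iterations. Define the set of \emph{settled} indices
\[
\Sc_t\triangleq\{p:\ z^j_p\le6Nz^\star_p\ \text{ for some } j\le t\}.
\]
These sets are nondecreasing in $t$ and contained in the support of $\z^\star$. They therefore take at most $N+1$ values. If $p\in\Sc_r$, then~\eqref{eq:mono} gives, for every iterate $\z^i$,
\[
z^r_p\le24N^2z^\star_p\le96N^3z^i_p .
\]
Hence $\Sc_r\subseteq\Tc_{r,t}$ for all $t\ge r$.

Suppose that $\Sc_r=\Sc_{r+1}=\dots=\Sc_{r+2N+1}$ for some $r$. For each $t=r,\dots,r+2N$, the value $r$ is tried at iteration $t$. Alternative (ii) of Lemma~\ref{lem:progress} would put in $\Sc_{t+1}$ an index outside $\Tc_{r,t}\supseteq\Sc_r$, which is excluded. Alternative (i) thus holds $2N+1$ times in a row. This is impossible, since $\Tc_{r,r}$ has only $2N$ elements.

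Each value of $\Sc_t$ is consequently taken by at most $2N+1$ iterates, and the algorithm returns within $(N+1)(2N+1)$ iterations. An iteration consists of at most $2N+1$ runs of \textsc{Jump} and one application of Lemma~\ref{lem:center}. It thus uses $O(N^2)$ box problems and $\poly(N)$ further operations. The returned point belongs to $\Zc$ and has $g=0$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:sweep}}\label{app:sweep}

Permuting or negating rows and columns of $\F$ only permutes or reflects the intervals in~\eqref{eq:boxtest}, so we may assume that $\F$ is TN. We also check first that no interval is empty.

\emph{1) Reduction to maximal minors.} Let $R=d+k$ and define $\B\in\R^{R\times d}$ by
\[
\B\x=\bigl((-1)^{d-1}x_d,\ \dots,\ x_3,\ -x_2,\ x_1,\ \F\x\bigr).
\]
After rearranging the bounds,~\eqref{eq:boxtest} reads $\vl\le\B\x\le\vh$.

Consider a $d\times d$ minor of $\B$ whose first row is the one giving $(-1)^{j-1}x_j$. Expanding along this row contributes the factor $(-1)^{j-1}(-1)^{1+j}=1$ and deletes column $j$. The remaining rows of the same type involve smaller column indices, whose positions are unchanged. By induction, every $d\times d$ minor of $\B$ equals a minor of $\F$, or equals $1$. These minors are thus nonnegative, and $\B$ has rank $d$.

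\emph{2) The test when these minors are positive.} Assume for now that they are all positive, and let $\mathcal L$ be the range of $\B$. An element of $\mathcal L$ is uniquely determined by any $d$ of its entries, which can be prescribed freely. Moreover, for all indices $i_0<\dots<i_d$ there are $\rho_0,\dots,\rho_d>0$ such that
\begin{equation}\label{eq:haar}
\sum_{a=0}^d(-1)^a\rho_a\,v_{i_a}=0\qquad\forall\,\vv\in\mathcal L .
\end{equation}
This follows by expanding, along its first column, the vanishing determinant formed by the rows $i_0,\dots,i_d$ of $[\vv,\B]$.

A \emph{reference} is a list of indices $t_1<\dots<t_d$. We say that position $a$ is of \emph{upper} type if $d-a$ is even, and of \emph{lower} type otherwise. Each reference defines two vectors $\vf,\ve\in\mathcal L$ by
\[
f_{t_a}=\begin{cases}h_{t_a}&a\text{ upper},\\ l_{t_a}&a\text{ lower},\end{cases}
\qquad
e_{t_a}=\begin{cases}1&a=d,\\0&a<d.\end{cases}
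\]
Both are recomputed whenever the reference changes. Put $t_0=0$. Applying~\eqref{eq:haar} to $\ve$, at the reference indices and one more index $j$, gives
\begin{equation}\label{eq:sign}
(-1)^{d-a}e_j<0\quad\text{if } t_a<j<t_{a+1},\ \ 0\le a<d .
\end{equation}

The test starts from the reference $(1,\dots,d)$ and performs the following steps for $i=d+1,\dots,R$.
\begin{itemize}
\item[(a)] If $f_i<l_i$, report infeasibility. If $l_i\le f_i\le h_i$, go to the next $i$. Otherwise set $t_d\leftarrow i$.
\item[(b)] If $\vf$ satisfies the bounds at all indices $j<i$, go to the next $i$. Otherwise, among the violated indices $j<i$, choose one maximizing
\[
\delta_j\triangleq\operatorname{dist}(f_j,[l_j,h_j])/|e_j| .
\]
\item[(c)] Let $a$ satisfy $t_a<j<t_{a+1}$. If $a=0$, report infeasibility. Otherwise set $t_a\leftarrow j$ and go back to (b).
\end{itemize}
At the end, it returns the vector $\x$ such that $\B\x=\vf$. A violated index is never in the reference, so these steps are well defined.

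Every change of reference strictly increases one $t_a$, and $a\le t_a\le k+a$. The test therefore makes at most $kd$ exchanges in total, however ties are broken. It is linear, because $\vf$ is linear in the bounds and $\ve$ does not depend on them.

\emph{3) Correctness.} We show by induction that, when index $i$ is reached, $t_d<i$ and $\vf$ satisfies the bounds at $1,\dots,i-1$. This holds for $i=d+1$. Below, $\vv$ denotes a hypothetical element of $\mathcal L$ satisfying all the bounds.

Suppose that $f_i<l_i$ in (a). We have $(-1)^{d-a}(v_{t_a}-f_{t_a})\le0$ for $a=1,\dots,d$, and $v_i-f_i>0$. This contradicts~\eqref{eq:haar} for $\vv-\vf$ at $t_1,\dots,t_d,i$, so infeasibility is correctly reported.

Suppose next that $f_i>h_i$, so that $t_d$ is moved to $i$. We maintain the following invariant at each entry in (b):
\begin{quote}
for some $\delta>0$, the vector $\vf+\delta\ve$ satisfies the bounds at $1,\dots,i-1$.
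\end{quote}
It holds at the first entry, because the previous vector $\vf$ has this form.

Let $j$ and $a$ be as in (b) and (c), and set $\vf'=\vf+\delta_j\ve$. At each violated index $j'<i$, the invariant implies that $e_{j'}$ points towards the interval $[l_{j'},h_{j'}]$ and that $\delta_{j'}\le\delta$. Thus $\delta_{j'}\le\delta_j\le\delta$, and $f'_{j'}$ lies in this interval. At the other indices below $i$, the bounds hold for $\vf'$ by convexity. Hence $\vf'$ satisfies the bounds at $1,\dots,i-1$, and $f'_j$ equals the bound violated by $f_j$. By~\eqref{eq:sign}, this is the upper bound if $d-a$ is even and the lower bound otherwise.

If $a\ge1$, the contact at $j$ therefore has the type of position $a$. After the exchange, $\vf'$ equals $\vf+\delta_j\ve$ for the new vectors $\vf$ and $\ve$, since both sides agree on the new reference. The invariant is preserved.

If $a=0$, we have $(-1)^d(v_j-f'_j)\le0$. We also have $(-1)^{d-b}(v_{t_b}-f'_{t_b})\le0$ for $b=1,\dots,d$. The last of these inequalities is strict because $f'_i=h_i+\delta_j$. This contradicts~\eqref{eq:haar} at $j,t_1,\dots,t_d$, so infeasibility is again correctly reported.

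When (b) finds no violation, $\vf$ satisfies the bounds at $1,\dots,i$, since $f_i=h_i$. This completes the induction.

\emph{4) Vanishing minors.} We use Whitney's approximation~\cite{whitney} with a symbolic parameter. For $0<\eta<1$, let $\Km_\eta\in\R^{R\times R}$ have entries $\eta^{2(i-j)^2}$. It is totally positive by (T2), and $\Km_\eta=\mathbf I+O(\eta^2)$ as $\eta\to0$. By the Cauchy--Binet formula and step 1), all $d\times d$ minors of $\Km_\eta\B$ are positive. The test above thus applies to
\begin{equation}\label{eq:perturbed}
\vl-\eta\one\le\Km_\eta\B\x\le\vh+\eta\one .
\end{equation}
Any solution of $\vl\le\B\x\le\vh$ solves~\eqref{eq:perturbed} for all small $\eta$. Conversely, let $\x_\eta$ solve~\eqref{eq:perturbed} for all small $\eta$. Then $\x_\eta$ stays bounded as $\eta\to0$, since $\B$ has rank $d$, and each of its limit points solves the original system.

It remains to run the test for all sufficiently small $\eta$ at once. At each reference, we compute $\vf$ and $\ve$ afresh by Cramer's rule. Every comparison then asks for the sign of a rational function of $\eta$ of degree $\poly(R)$. Its denominator does not depend on the bounds, and the coefficients of its numerator are affine in the bounds. These polynomials are obtained from determinants of polynomial matrices, which evaluation and interpolation compute with $\poly(R)$ operations. The sign of a polynomial for small $\eta>0$ is that of its lowest nonzero coefficient.

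Finitely many comparisons are made, so this symbolic run coincides with the actual run for all small $\eta$. It is a linear test and uses $\poly(R)$ operations. If it reports infeasibility, the original system is infeasible. Otherwise it provides a rational function $\x_\eta$ that is bounded near $0$. We read its limit from the coefficients and return it.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:param}}\label{app:param}

Call $\tau$ \emph{feasible} if the corresponding box meets $\Zc$. After shifting the bounds on $\vs$ by $\vq$, one box test for $\M$ decides this. By monotonicity of the bounds and compactness, the feasible values form an interval $[\tau^\star,\infty)$. If $0$ is feasible, we are done. Otherwise we maintain $a<\tau^\star\le b$, starting from $a=0$ and $b=\infty$.

We simulate the evaluation of the bounds, followed by the box test, with $\tau$ left symbolic. Each branching that depends on $\tau$ asks for the sign of a polynomial of degree at most two. Unless this polynomial is identically zero, we compute its roots in $(a,b)$ and run the box test at each of them. We then move $a$ up to the largest infeasible root and $b$ down to the smallest feasible one, when these exist. The sign is now constant on $(a,b)$, and the simulation continues. This takes $O(S)$ box tests, hence $O(S^2)$ operations.

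At the end, the test gives the same verdict for all $\tau\in(a,b)$. Values slightly above $a$ are infeasible, so this verdict is negative and $\tau^\star=b$. One more box test at $b$ provides the required point.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

If $\A$ is TN, so is $\Gm=\A\tr\A$, by (T1). Forming $\Gm$ and $\A\tr\y$ takes $O(mn^2)$ operations.

The matrix $\M$ of~\eqref{eq:lassolcp} is monotone. Negate its last $n$ rows and its last $n$ columns, and interleave the two halves. The result is $\Gm$ with every row and column repeated, so $\M$ is signed TN by (T1). To find an interior point, solve the normal equations $\Gm\x=\A\tr\y$, which are always consistent, and set
\[
\xi^\pm_j=1+\max(\pm x_j,0).
\]
Then $\vxi>\zero$ and $\vs=\lambda\one>\zero$. Corollary~\ref{cor:lcp} gives a solution with $\poly(n)$ operations. By~\eqref{eq:gapg}, it yields a minimizer $\x^\star$. Computing $\vu^\star=\y-\A\x^\star$ and evaluating~\eqref{eq:ideal} take $O(mn)$ more operations.

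For the problem over $\x\ge\zero$, we first discard the zero atoms. The optimality conditions are then those of Section~\ref{sec:lcp} with $\vxi=\x$, $\M=\Gm$ and $\vq=\lambda\one-\A\tr\y$. The matrix $\Gm$ has nonnegative entries and a positive diagonal. The choice $\xi_j=(1+|q_j|)/G_{jj}$ therefore gives an interior point, and Corollary~\ref{cor:lcp} applies again.\hfill$\square$

\renewcommand{\refname}{References for Section~\ref{sec:examples}}
\begin{thebibliography}{99}
\small
\bibitem[32]{kim} S.-J.~Kim, K.~Koh, S.~Boyd, and D.~Gorinevsky, ``$\ell_1$ trend filtering,'' \emph{SIAM Rev.}, vol.~51, 2009.
\bibitem[33]{tib14} R.~J.~Tibshirani, ``Adaptive piecewise polynomial estimation via trend filtering,'' \emph{Ann. Statist.}, vol.~42, 2014.
\end{thebibliography}

\end{document}
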